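\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[letterpaper,margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,braket,booktabs,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{mydef}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Os}{O^{*}}
\newcommand{\eps}{\varepsilon}

\title{Single-Pass Quantum Sparse Support Vector Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\sloppy
\maketitle

\begin{abstract}
We determine the quantum query complexity of training a Sparse Support Vector Machine when the algorithm can query the features of the current sample in superposition, but can never return to an earlier sample. For $p$ features, $m$ independent samples, and fixed small regularization constant and error, the complexity is $\tilde\Theta(p/m^{3/4}+p^{4/7})$. The upper bound holds for every distribution with bounded features, and the lower bound holds even when only one feature is informative. With enough samples the optimal exponent is therefore $4/7$, strictly between the exponent $1/2$ attainable with quantum random access to the whole training set and the classical exponent $1$. As a consequence, a server can train the model by meeting $\tilde O(p^{4/7})$ data owners once each and exchanging polylogarithmically many qubits with each of them. A classical protocol with that many owners needs $\tilde\Omega(p^{3/7})$ bits per owner.
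\end{abstract}

\section{Introduction}
When features are numerous and few of them matter, the cost of training a classifier is dominated by the search for the useful ones. Saeedi and Arodz \cite{SA} asked whether a quantum computer can train the Sparse SVM, a linear classifier with hinge loss and an $L_1$ penalty, at a cost sublinear in the number of features $p$ and the number of samples $m$. They gave a square-root bound for a family of subgaussian problems. Square-root dependence on the dimension is also known for matrix games \cite{vAG,BGJST}, maximum-margin classification \cite{LCW} and the Lasso \cite{CdW}. All of these methods keep the training set in quantum-accessible memory and return to the same samples many times.

That assumption fails when samples are measured and then discarded, or belong to clients who connect to a server once. A classical learner loses little in such settings, since stochastic gradient methods use each sample once anyway. A quantum learner appears to lose everything. To decide whether a feature is useful it must combine several samples, and to do so inside Grover search it must later erase what it has read, which requires those samples again. Indeed, when every query is answered with fresh randomness, the speedup for search \cite{RS} and for best-arm identification \cite{BKS} disappears.

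We show that a polynomial speedup returns as soon as each sample can be queried polylogarithmically many times before it is discarded, and we find its exponent.

\subsection{Our Contribution}
Let $\lambda$ be the regularization constant and $\eps$ the error in the objective. The notation $\Os$ hides factors polynomial in $\log p$, $1/\lambda$ and $1/\eps$. Once $m$ exceeds a threshold that is $\Os(1)$, we train Sparse SVM in a single pass with
\begin{align*}
\Os\big(p/m^{3/4}+p^{4/7}\big)
\end{align*}
queries, for every distribution with bounded features (Theorem~\ref{thm:upper}). We prove that both terms are necessary up to a logarithmic factor, for algorithms with arbitrary quantum workspace (Theorem~\ref{thm:lower}). For fixed $0<\eps<\lambda\le1/4$, and ignoring logarithms, the picture is as follows.
\begin{center}
\begin{tabular}{lc}
\toprule
Access to the training set & Queries\\
\midrule
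Classical, single pass or random access & $p$\\
Quantum, single pass (this paper) & $p/m^{3/4}+p^{4/7}$\\
Quantum, random access & $p^{1/2}$\\
\bottomrule
\end{tabular}
\end{center}

The algorithm runs a short quantum walk for every feature, and all the walks share the queries made to each sample. The walks of poor features settle into states on which the data act very weakly, and this makes them cheap to simulate. The lower bound shows that an algorithm can accumulate signal coherently only by changing its state slowly, and that a slowly changing algorithm pays for the noise accumulated along with the signal.

Our results count queries, or qubits of communication in the case of the upper bound. We do not claim a sublinear gate count, and we do not optimize the dependence on $\lambda$ and $\eps$.

\section{Background on Sparse SVM and Hamiltonian Simulation}
Samples $(x,y)\in[-1,1]^p\times\{\pm1\}$ are drawn independently from an unknown distribution. Subscripts index samples, superscripts index features, and $z=yx$. For $\lambda,\eps\in(0,1)$, the Sparse SVM objective is the regularized risk
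\begin{align*}
L(\beta)=\E\max(0,1-\beta^Tz)+\lambda\norm{\beta}_1 .
\end{align*}
To \emph{train} the model is to output, with probability at least $2/3$, a classical vector $\beta$ with $L(\beta)\le\min L+\eps$. Since $L(0)=1$, every minimizer has $\norm{\beta}_1\le1/\lambda$.

A unitary \emph{block-encodes} a matrix $h$ with normalization $\nu$ if $h/\nu$ is its upper-left block. If $h$ is Hermitian, then $e^{-ih}$ can be implemented to error $\eta$ with $O(\nu+\log(1/\eta))$ controlled uses of this unitary and its inverse \cite{LC,GSLW}. We also use Hoeffding's inequality and the following Chernoff bound: a sum of independent Bernoulli variables with mean $\mu$ is at least $k\ge6\mu$ with probability at most $2^{-k}$.

\section{Training Sparse SVM in a Single Pass}
\subsection{Data Access Model}
\begin{mydef}
A \emph{single-pass quantum algorithm} meets the samples $t=1,\dots,m$ in order. While at sample $t$ it can query $y_t$ and the oracle
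$\ket{j}\ket{c}\mapsto\ket{j}\ket{c\oplus x_t^j}$. After it moves on, sample $t$ is no longer available. The decision to move on may depend on measurement outcomes. The workspace and the data-independent operations are unrestricted.
\end{mydef}
This is the oracle of \cite{SA}, with a sample index that is classical and nondecreasing. It is also the quantum version of learning from partially observed attributes \cite{CSS}.

\subsection{Reduction to Feature Selection}
In the \emph{selection problem} with accuracy $\alpha$, we receive i.i.d.\ vectors $w_t\in[0,1]^p$ with unknown mean $\bar w$, and must find $j$ with $\bar w^j\le\min_k\bar w^k+\alpha$. The coordinates of a vector may depend on one another arbitrarily. The next lemma is a standard use of the Frank--Wolfe method \cite{Jaggi}.

\begin{lemma}\label{lem:fw}
Training reduces to $R=\lceil16\lambda^{-2}\eps^{-2}\ln(4/\eps)\rceil$ consecutive selection problems in dimension $2p+1$, with accuracy $\alpha=\lambda\eps/12$. Each vector $w_t$ is a function of one training sample. After $R+1$ classical queries to that sample, a query to $w_t$ costs two queries to $x_t$.
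\begin{proof}
Let $\ell(u)=\max_{0\le s\le1}[s(1-u)-\eps s^2/4]$. This convex function is nonnegative and lies below the hinge loss by at most $\eps/4$. Its derivative lies in $[-1,0]$ and is $(2/\eps)$-Lipschitz. For a probability vector $\theta$ on the points $v\in\{0,\pm e_1,\dots,\pm e_p\}$, put
\begin{align*}
\beta(\theta)=\frac1\lambda\sum_v\theta_vv,\qquad F(\theta)=\E\,\ell(\beta(\theta)^Tz)+\sum_{v\ne0}\theta_v .
\end{align*}
Then $\min F\le\min L$ and $L(\beta(\theta))\le F(\theta)+\eps/4$. Moreover $\partial F/\partial\theta_v=(3\bar w^v-1)/\lambda$, where
\begin{align*}
w^v=\tfrac13\big(1+\ell'(\beta(\theta)^Tz)\,v^Tz+\lambda I[v\neq0]\big)\in[0,1].
\end{align*}
Start from the point mass at $0$. In each iteration, solve the selection problem for $w$ on fresh samples, and move $\theta$ a fraction $h=\eps^2\lambda^2/16$ of the way to the selected point. The selected partial derivative is within $\eps/4$ of the smallest. The second-order error of the step is at most $\eps^{-1}(2h/\lambda)^2=h\eps/4$. Hence the gap $G=F(\theta)-\min F$, initially at most one, becomes at most $(1-h)G+h\eps/2$. After $R$ iterations $G\le3\eps/4$. The query bound holds because $\beta(\theta)$ never has more than $R$ nonzero entries.
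\end{proof}
\end{lemma}

\section{Lower Bound for Complexity of Single-Pass Quantum Sparse SVM}
Let $D_0$ be the uniform distribution on $\{\pm1\}^p$, and let $D_j$ be the product distribution in which $z^j$ has mean $1/2$ and the other coordinates have mean zero. We first bound the cost of identifying $j$. Throughout this section $p$ is sufficiently large.

We defer all measurements. The queries to sample $t$ then take the form $\ket j\mapsto z_t^j\ket j$ for $j\in\{0,\dots,p\}$, with $z_t^0=1$; the idle index $0$ is used in particular on branches that have decided to move on. Let $\psi_t(z)$ be the pure state after sample $t$, as a function of the data, and define
\begin{align*}
\Psi_t=2^{-mp/2}\sum_z\ket z\ket{\psi_t(z)},\qquad \rho_t=\E_{D_0}\ket{\psi_t}\!\bra{\psi_t}.
\end{align*}
The \emph{weight} of $j$ in a query is the squared norm of the part of this joint state that has query index $j$. For a $Q$-query algorithm, the weights of all $j\ge1$ in all queries add up to at most $Q$. For Hermitian $M$ we write $\norm M_\rho=(\tr\rho M^2)^{1/2}$.

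The first lemma bounds how strongly the state can be correlated with the sum of a feature over a window of samples. It is an adversary argument in the sense of \cite{Ambainis}, with a progress measure that one query changes by only $\tau^{-1/2}$ per unit of weight.

\begin{lemma}\label{lem:window}
Fix $j$ and a window of at most $\tau\le p$ consecutive samples ending at $t$. Let $W$ be the sum of $z_s^j$ over the window, and let $\omega$ bound the total weight of $j$ in the window. Put $\Gamma=\E_{D_0}[W\ket{\psi_t}\!\bra{\psi_t}]$. Every Hermitian $M$ with $\norm M\le2$ satisfies
\begin{align*}
|\tr\Gamma M|\le f\,(\norm M_{\rho_t}+1/p),\qquad\text{where } f=7\big(\sqrt\tau\,\omega\ln p\big)^{1/2}.
\end{align*}
\begin{proof}
Regard each $z_s^j$ as a diagonal operator on its data qubit. It exchanges the uniform state $\ket+$ with the orthogonal state $\ket-$. Let $A$ be the sum of $\ket+\!\bra-$ over the qubits of feature $j$ in the window. Then
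\begin{align*}
W=A+A^\dagger,\qquad AA^\dagger\preceq A^\dagger A+\tau,\qquad \norm{[A,z_s^j]}\le1 .
\end{align*}
Put $Y=\tau(A^\dagger A+\tau)^{-1}$ and $Z=I-Y$. Both lie between $0$ and $I$, and
\begin{align}\label{eq:AY}
YA^\dagger AY=\tau ZY,\qquad \norm{AY}\le\sqrt\tau/2,\qquad\norm{A^\dagger Y}\le\sqrt\tau .
\end{align}
The resolvent identity gives
\begin{align*}
[Z,z_s^j]=\tau^{-1}Y\big(A^\dagger[A,z_s^j]+[A^\dagger,z_s^j]A\big)Y,
\end{align*}
so $\norm{[Z,z_s^j]}\le\tau^{-1/2}$. The expectation of $Z$ is zero before the window. Data-independent operations do not change it, and a query changes it by at most $\tau^{-1/2}$ times the weight of $j$. Thus $\zeta=\braket{\Psi|Z|\Psi}\le\omega/\sqrt\tau$ for $\Psi=\Psi_t$.

We have $\tr\Gamma M=\braket{\Psi|WM|\Psi}$, where $M$ commutes with all operators on the data register. Split $W=ZW+YWZ+YWY$. Using $\norm{Z\Psi}^2\le\zeta$ and (\ref{eq:AY}), the three contributions are at most
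\begin{align*}
\sqrt\zeta\,\norm{WM\Psi},\qquad \tfrac32\sqrt{\tau\zeta}\,\norm{M\Psi},\qquad
2\norm{M\Psi}\,\norm{AY\Psi}\le2\sqrt{\tau\zeta}\,\norm{M\Psi}.
\end{align*}
By Hoeffding's inequality, $W^2>8\tau\ln p$ has probability at most $2p^{-4}$. Therefore
\begin{align*}
\norm{WM\Psi}^2\le8\tau\ln p\,\norm{M\Psi}^2+8\tau^2p^{-4}\le8\tau\ln p\,(\norm{M\Psi}+1/p)^2 .
\end{align*}
Since $\norm{M\Psi}=\norm M_{\rho_t}$ and $\sqrt8+7/2<7$, the claim follows.
\end{proof}
\end{lemma}

To compare the runs on $D_0$ and $D_j$ we use a capped form of Alberti's variational expression for fidelity \cite{Alberti}. For $\rho\succeq0$ and $\sigma\succ0$, let
\begin{align*}
\Phi(\rho,\sigma)=\min_{0\prec T\preceq2I}\big(\tr\rho T+\tr\sigma T^{-1}\big).
\end{align*}
The minimum is attained because the objective diverges as $T$ becomes singular. Because of the cap, any movement of the minimizer has a quadratic cost.

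\begin{lemma}\label{lem:stable}
Let $T$ attain $\Phi(\rho,\sigma)$. For every quantum channel $\Lambda$ and every $0\prec T'\preceq2I$,
\begin{align*}
\tr\Lambda(\rho)T'+\tr\Lambda(\sigma)T'^{-1}\ge\Phi(\rho,\sigma)+\tfrac12\norm{\Lambda^\dagger(T')-T}_\rho^2 .
\end{align*}
\begin{proof}
The matrix $U=\Lambda^\dagger(T')$ is feasible, and $\Lambda^\dagger(T'^{-1})\succeq U^{-1}$ by Choi's inequality \cite{Choi}. So the left side is at least $\tr\rho U+\tr\sigma U^{-1}$. Put $\tilde\rho=T^{-1}\sigma T^{-1}$. First-order optimality of $T$ says that $\tr(\rho-\tilde\rho)(V-T)\ge0$ for all feasible $V$. Taking $V$ to be $T$ minus a small multiple of a rank-one projector shows that $\tilde\rho\succeq\rho$. Expanding the products verifies the identity
\begin{align*}
\tr\rho U+\tr\sigma U^{-1}-\Phi(\rho,\sigma)=\tr(\rho-\tilde\rho)(U-T)+\tr\tilde\rho\,(U-T)U^{-1}(U-T).
\end{align*}
The first term on the right is nonnegative. The second is at least $\frac12\norm{U-T}_\rho^2$, since $U^{-1}\succeq I/2$.
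\end{proof}
\end{lemma}

\begin{lemma}\label{lem:search}
Suppose that a single-pass algorithm with $m\le p$ samples and $Q$ queries outputs $j$ under $D_j$ with probability at least $1/2$, on average over $j$. Then $Qm^{3/4}=\Omega(p/\log p)$.
\begin{proof}
Fix $j$. Let $\Lambda_{t,\pm}$ be the channel applied at sample $t$ when $z_t^j=\pm1$, averaged over the other features. The run on $D_0$ applies $N_t=\frac12\Lambda_{t,+}+\frac12\Lambda_{t,-}$, and the run on $D_j$ applies $\frac34\Lambda_{t,+}+\frac14\Lambda_{t,-}$. Let $\sigma_t$ be the state of the latter run plus $\eta I$, for some $\eta>0$. The channels are unital, so $\sigma_t$ obeys the same recursion as that state. Let $T_t$ attain $\Phi_t=\Phi(\rho_t,\sigma_t)$. Since $T+T^{-1}\succeq2I$, we have $\Phi_0\ge2$.

Put $\Delta_t=\frac12(\Lambda_{t,+}-\Lambda_{t,-})(\rho_{t-1})$ and $E_t=N_t^\dagger(T_t)-T_{t-1}$. Apply Lemma~\ref{lem:stable} to the two channels $\Lambda_{t,\pm}$ with $T'=T_t$, and average with weights $3/4$ and $1/4$. Both weights are at least $1/4$ and the squared norm is convex, so
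\begin{align}\label{eq:step}
\Phi_{t-1}-\Phi_t\le\tfrac12\tr\Delta_tT_t-\tfrac14\norm{E_t}^2_{\rho_{t-1}} .
\end{align}

Let $\tau=\lceil\sqrt m\rceil$, and divide the samples into at most $\tau$ windows of length at most $\tau$. In a window $\{a+1,\dots,b\}$, let $\Gamma_t$ be the operator of Lemma~\ref{lem:window} for the samples $a+1,\dots,t$, and let $f$ be the constant of that lemma for the whole window. We have $\Gamma_a=0$ and $\Gamma_t=N_t(\Gamma_{t-1})+\Delta_t$. Summation by parts gives
\begin{align*}
\sum_{t=a+1}^b\tr\Delta_tT_t=\tr\Gamma_bT_b-\sum_{t=a+1}^b\tr\Gamma_{t-1}E_t .
\end{align*}
Both $T_b$ and $E_t$ have norm at most $2$. Combining (\ref{eq:step}) with Lemma~\ref{lem:window}, and using $fs/2\le(f^2+s^2)/4$ for $s=\norm{E_t}_{\rho_{t-1}}$ and for $s=1/p$, we obtain
\begin{align*}
\Phi_a-\Phi_b\le2f+\tfrac12\tau f^2+\frac{b-a}{4p^2}.
\end{align*}

Now sum over the windows and average over $j$. Put $u=\tau^{3/2}Q\ln p/p$. The averaged sum of the $f^2$ is at most $49u/\tau$. By the Cauchy--Schwarz inequality, the averaged sum of the $f$ is at most $7\sqrt u$. Thus
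\begin{align*}
2-\E_j\Phi_m\le14\sqrt u+25u+\frac1{4p}.
\end{align*}
Let $\Pi_j$ project on output $j$. The choice $T=I+\Pi_j$, for which $T^{-1}=I-\Pi_j/2$, shows that
\begin{align*}
\Phi_m\le2+\Pr\nolimits_{D_0}[\text{output }j]-\tfrac12\Pr\nolimits_{D_j}[\text{output }j]+\eta\tr I .
\end{align*}
Averaging and letting $\eta\to0$ gives $1/4-1/p\le14\sqrt u+25u+1/(4p)$. Hence $u=\Omega(1)$.
\end{proof}
\end{lemma}

We now pass to Sparse SVM. When $\lambda$ is small, the bound survives even if many samples are accessible at once.

\begin{theorem}\label{thm:lower}
Let $0<\eps<\lambda\le1/4$. Every single-pass quantum algorithm that trains Sparse SVM from $m$ samples, for all distributions on $\{\pm1\}^p\times\{\pm1\}$, makes
\begin{align*}
\Omega\left(\frac{p}{m^{3/4}\log p}+\Big(\frac{p}{\log p}\Big)^{4/7}\right)
\end{align*}
queries. The same bound holds if the data arrive in $m$ batches of $B\le1/(800\lambda^2\ln p)$ samples, and all entries of the current batch can be queried in superposition.
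\begin{proof}
Let $y$ be uniform and $x=yz$, where $z$ is independent of $y$ and has independent $\pm1$ coordinates with $\E z=2\lambda e_j$. Then $L(e_j)=1-\lambda$, while $L(\beta)\ge1-2\lambda\beta_j+\lambda\norm\beta_1$ for all $\beta$. An $\eps$-optimal $\beta$ has $L(\beta)<1$, so $\beta_j>\norm\beta_1/2$. It therefore identifies $j$.

We generate each batch from one sample of $D_j$. Let $g:\{\pm1\}^B\to[-1,1]$ have mean zero, where means and densities refer to the uniform measure. Replace each bit $s$ of the sample by a column $u\in\{\pm1\}^B$ drawn with density $1+sg(u)$. The labels, and both alternatives for every column, are drawn privately in advance, so a query to the batch costs $O(1)$ queries to the sample. Unbiased bits yield uniform columns, and bit $j$ yields density $1+g/2$. The desired density is $P(u)=\prod_i(1+2\lambda u_i)$.

For $B=1$, the choice $g(u)=4\lambda u$ is exact. Otherwise $4\lambda^2B\le1/(200\ln p)$. This implies $\E(P-1)^2\le1$ and $|\ln P-2\lambda\sum_iu_i|\le1/200$. In particular $|P-1|\le1/4$ whenever $|2\lambda\sum_iu_i|\le1/5$, which fails with probability at most $2p^{-4}$. Take $g_0=2(P-1)I[|P-1|\le1/4]$ and $g=g_0-\E g_0$. By the Cauchy--Schwarz inequality, the total variation error is at most $2p^{-2}$ per batch.

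We may assume that the number of queries satisfies $Q\le p$. Batches that are never queried can be omitted, since they are i.i.d., so $m'=\min(m,Q)$ batches suffice. The simulation identifies $j$ with probability at least $2/3-2/p\ge1/2$. Lemma~\ref{lem:search} gives $Q\min(m,Q)^{3/4}=\Omega(p/\log p)$, which implies both terms.
\end{proof}
\end{theorem}

\section{Speedup in Single-Pass Quantum Sparse SVM}
\subsection{Isolated Selection Problems}
By Lemma~\ref{lem:fw}, it remains to solve the selection problem. The core case is the following.

\begin{mydef}
For $0<\gamma\le r\le1$, a selection problem is \emph{$(r,\gamma)$-isolated} if one coordinate, called \emph{marked}, has mean at most $r-\gamma$, and all other coordinates have mean at least $r+\gamma$.
\end{mydef}
We will take $1/\gamma=\Os(1)$, so $\Os$ also hides powers of $1/\gamma$. Fix an integer $1\le K\le p$ and a large absolute constant $C$, and set
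\begin{align*}
\kappa=\ln\frac{2p}\gamma,\qquad d=1+\Big\lceil\frac1\gamma\ln\frac{100K}\gamma\Big\rceil,\qquad
n_0=\Big\lceil\frac{CK\kappa}{\gamma^4}\Big\rceil,\qquad K_0=\Big\lceil\frac{20\ln K}{\gamma^2}\Big\rceil .
\end{align*}
Each coordinate $j$ has its own register, called a \emph{cell}, with basis states $\ket0,\dots,\ket{2d}$, called \emph{sites}. On a cell, define
\begin{align*}
X=\sum_{k=1}^d\ket{2k-1}\!\bra{2k}+\mathrm{h.c.},\qquad
H_0=\frac1K\ket0\!\bra1+r\sum_{k=1}^{d-1}\ket{2k}\!\bra{2k+1}+\mathrm{h.c.}
\end{align*}
Both have norm at most one. The matrix $H(w)=H_0+wX$ describes a path with edge weights $1/K,w,r,w,\dots,r,w$.

\paragraph{The ideal procedure.} Every cell starts alive, in state $\ket0$. There are $K$ rounds, each on $n$ fresh samples. We take $n=n_0\lceil\sqrt K\rceil$ in the first $K_0$ rounds, called \emph{early}, and $n=n_0$ in any remaining rounds, called \emph{late}. In a round, all live cells simultaneously do the following.
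\begin{enumerate}
\item Prepare a control qubit, private to the cell, in state $\ket+$.
\item For each sample $w_t$ of the round, apply $e^{-iw_t^jX/n}e^{-iH_0/n}$ to cell $j$, conditioned on its control being $1$.
\item Measure the control in the basis $\ket\pm$. On outcome $-$ the cell dies and is not acted on again.
\end{enumerate}
At the end, measure all sites and \emph{report} the cells that are dead or away from site $0$. The procedure uses $\Os(K^2)$ samples.

The reason for this design is as follows. In a marked cell, the path without site $0$ has a state of almost zero energy next to site $0$, and amplitude flows into it at rate about $1/K$ per round. An unmarked cell instead settles into a zero-energy state supported on the even sites. It has amplitude about $K^{-1}$ on the nonzero even sites, and reaches the odd sites only through sampling noise, with amplitude about $K^{-3/2}$. The data act only on edges between these two sets of sites. We will see that the query cost of a sample is then governed by the product of the two amplitudes, and is about $p\cdot K^{-1}\cdot K^{-3/2}/n\approx p/K^{7/2}$. It is constant for $K=p^{2/7}$, that is, with $p^{4/7}$ samples. The Lemmas that make this precise are deferred to Section~\ref{sec:lemmas}.

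\begin{theorem}\label{thm:upper}
For every integer $1\le K\le p$, a single-pass quantum algorithm trains Sparse SVM, for every distribution on $[-1,1]^p\times\{\pm1\}$, from $\Os(K^2)$ samples with $\Os(1+p/K^{7/2})$ queries to each sample. Consequently, there is $m_0=\Os(1)$ such that, given any $m\ge m_0$ samples, training takes
\begin{align*}
\Os\big(p/m^{3/4}+p^{4/7}\big)
\end{align*}
queries.
\begin{proof}
By Lemma~\ref{lem:fw}, it suffices to solve selection with accuracy $\alpha$ and failure probability $1/(3R)$; we again write $p$ for the dimension. We may assume $\min_j\bar w^j<1-\alpha$, since otherwise every answer is correct. We isolate a good coordinate by subsampling, as in \cite{VV}.

Let $J=\lceil\log_2p\rceil+1$ and $\gamma=\alpha/(4J)$. Let $\theta_0<\dots<\theta_J$ be the first $J+1$ multiples of $2\gamma$ that are at least $\min_j\bar w^j$, and let $c_i$ count the means that are at most $\theta_i$. As $1\le c_i\le p$, some $i<J$ has $c_{i+1}\le2c_i$. Put $r=\theta_i+\gamma$, and keep each coordinate independently with probability $\pi$, the power of two in $(1/(8c_i),1/(4c_i)]$. With probability at least $c_i\pi(1-\pi)^{2c_i}\ge1/16$, the kept coordinates form an $(r,\gamma)$-isolated problem. Its marked mean is at most $\theta_i\le\min_j\bar w^j+\alpha/2$.

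We do not know $r$ and $\pi$, so we try all $O(\gamma^{-1}\log p)$ possibilities. For each, we run the algorithm of Lemma~\ref{lem:simulate} a total of $O(\gamma^{-1}\log R)$ times, with fresh samples and fresh subsampling. With probability at least $1-1/(6R)$, the resulting $\Os(1+p/K^2)$ candidates include one with mean within $\alpha/2$ of the minimum.

Divide the candidates into $\Os(K^{3/2})$ groups of at most $\lceil p/K^{7/2}\rceil$. For each group, classical queries to $\Os(1)$ fresh samples estimate its means to within $\alpha/4$, with total failure probability at most $1/(6R)$. The candidate with the smallest estimate solves the selection problem.

For the last statement, let $m_0K^2$ bound the number of samples used, and take $K=\lfloor\min(\sqrt{m/m_0},\,p^{2/7})\rfloor$. The total number of queries is $\Os(K^2+p/K^{3/2})$.
\end{proof}
\end{theorem}

\subsection{Speedup Compared to Classical Sparse SVM}
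Take $\lambda=1/4$ and $\eps=1/5$, so that training identifies $j$ under $D_j$. A classical algorithm behaves as it does under $D_0$ until it first queries feature $j$. It therefore needs $\Omega(p)$ queries, even with random access.

The separation extends to communication. Suppose that each sample belongs to a different client, and a server meets the clients once each, in order. A query is made by sending the query registers to the client and back. For features with $O(\log p)$ bits, Theorem~\ref{thm:upper} gives a protocol with $\tilde O(p^{4/7})$ clients and polylogarithmically many qubits per client.

Shamir \cite[Theorem~2]{Shamir} considered classical protocols in which each of $m$ clients sends $b$ bits, computed arbitrarily from its sample and all earlier messages. He proved that for some $j$ the probability of identifying $j$ under $D_j$ is at most $3/p+O(\sqrt{mb/p})$. With $\tilde O(p^{4/7})$ clients, such a protocol needs $b=\tilde\Omega(p^{3/7})$. Since the messages are arbitrary, no classical data structure built from individual samples, including norm-based sampling, can dequantize our algorithm.

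\subsection{Complexity Analysis for Isolated Selection Problems}\label{sec:lemmas}
We analyze the marked cell, then the unmarked cells, and finally the cost in queries. When a single cell is under discussion we drop the superscript $j$ and write $H=H(\bar w)$. Let $U_t$ be the product of the first $t$ unitaries in step 2 of a round. Let $v_k$ be the unnormalized state of the cell on the event that it survives $k$ rounds. Then $v_0=\ket0$ and $v_{k+1}=\frac12(I+U_n)v_k$.

\begin{lemma}\label{lem:marked}
The ideal procedure reports the marked cell with probability at least $\gamma/25$.
\begin{proof}
Let $\phi$ be the unit vector proportional to $\sum_{k=1}^d(-\bar w/r)^{k-1}\ket{2k-1}$. Since $\bar w/r\le1-\gamma$, its first coefficient satisfies $\phi_1\ge\sqrt\gamma$. In $H\phi$ the contributions to sites $2,\dots,2d-2$ cancel, so
\begin{align}\label{eq:edge}
\norm{H\phi-(\phi_1/K)\ket0}\le(1-\gamma)^{d-1}\le\frac\gamma{100K}.
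\end{align}
Put $M=\frac12(I+e^{-iH})$. Then $M-I=Hg(H)$ for $g(s)=(e^{-is}-1)/(2s)$, a function with $|g(s)|\le1/2$ and $|g(s)+i/2|\le|s|/4$. As $\norm{H\ket0}=1/K$, we have $\norm{M^k\ket0-\ket0}\le k/(2K)$, and hence
\begin{align*}
\norm{g(H)M^k\ket0+\tfrac i2\ket0}\le\frac{k+1}{4K}.
\end{align*}
Since $\braket{\phi|0}=0$, telescoping and (\ref{eq:edge}) give
\begin{align*}
|\braket{\phi|M^K|0}|=\Big|\sum_{k=0}^{K-1}\braket{\phi|Hg(H)M^k|0}\Big|
\ge\phi_1\Big(\frac12-\frac{K+1}{8K}\Big)-\frac\gamma{200}\ge\frac{\sqrt\gamma}4-\frac\gamma{200}.
\end{align*}
By Taylor expansion, the mean of $e^{-iw_tX/n}e^{-iH_0/n}$ is within $4/n^2$ of $e^{-iH/n}$. The samples are independent, so $\norm{\E v_K-M^K\ket0}\le2K/n_0\le\gamma/200$. The probability of being reported is at least $\E|\braket{\phi|v_K}|^2\ge|\braket{\phi|\E v_K}|^2\ge\gamma/25$.
\end{proof}
\end{lemma}

Put $\xi=\gamma^2/(100\sqrt K)$, and note that $1/n\le\xi$. Call the data \emph{typical} if, for every coordinate and every round, all partial sums $s_t=\frac1n\sum_{i\le t}(w_i-\bar w)$ within the round satisfy $|s_t|\le\xi$. By Hoeffding's inequality and a union bound, the data are typical with probability at least $1-\gamma/200$ when $C$ is large enough. This does not require independence between coordinates.

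\begin{lemma}\label{lem:unmarked}
Fix typical data and an unmarked cell, and let $b=1/(K\gamma)$. At all times during step 2, including partway through a rotation $e^{-iw_tX/n}$:
\begin{itemize}
\item the cell is alive at a nonzero even site with probability at most $9b^2$;
\item it is alive at an odd site with probability at most $4b^2$ in early rounds and $4b^2/K$ in late rounds.
\end{itemize}
The cell is reported with probability at most $(4K_0+13)b^2$.
\begin{proof}
\emph{The stationary state.} The block $G$ of $H$ that maps the nonzero even sites to the odd sites equals $\bar wI$ plus $r$ times a shift. Its singular values are at least $\bar w-r\ge\gamma$, and appending the column of site $0$ cannot decrease them. So the kernel of $H$ is one-dimensional, and all other eigenvalues have absolute value in $[\gamma,2]$. The kernel is spanned by the unit vector $\psi\propto\ket0-K^{-1}G^{-1}\ket1$. This vector is supported on even sites, and its part outside site $0$ has norm at most $b$. Thus $\norm{X\psi}\le b$, and $H_0\psi=-\bar wX\psi$ also has norm at most $b$.

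\emph{One round.} We claim that
\begin{align}\label{eq:round}
\norm{U_n-e^{-iH}}\le4\xi,\qquad \norm{U_t\psi-\psi}\le5\xi b\quad(t\le n).
\end{align}
Put $H_s=e^{isX}H_0e^{-isX}$ and $\tilde U_t=e^{is_tX}U_t$. Then
\begin{align*}
\tilde U_t=S_t\tilde U_{t-1},\qquad S_t=e^{-i\bar wX/n}\,e^{-iH_{s_{t-1}}/n}.
\end{align*}
For $|s|\le\xi$, the identity $H_s-H_0=e^{isX}H_0(e^{-isX}-I)+(e^{isX}-I)H_0$ gives $\norm{H_s-H_0}\le2\xi$ and $\norm{(H_s-H_0)\psi}\le2\xi b$. The first of these bounds and the first-order Trotter estimate imply $\norm{S_t-e^{-iH/n}}\le2\xi/n+1/n^2$. The second, with $s=s_{t-1}$ and Taylor's theorem, implies
\begin{align*}
\norm{S_t\psi-\psi}&=\norm{e^{-iH_s/n}\psi-e^{i\bar wX/n}\psi}\\
&\le\frac{\norm{(H_s+\bar wX)\psi}}n+\frac{\norm{H_s\psi}+\norm{X\psi}}{2n^2}\le\frac{2\xi b}n+\frac{2b}{n^2}.
\end{align*}
We sum these errors over at most $n$ steps. Removing the factor $e^{is_tX}$ adds at most $\xi$ and $\xi b$, respectively, and (\ref{eq:round}) follows.

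\emph{All rounds.} Let $\delta_k$ be the distance from $v_k$ to the line spanned by $\psi$, so that $\delta_0\le b$. By (\ref{eq:round}), $\frac12(I+U_n)$ multiplies the norm of a vector orthogonal to $\psi$ by at most $\cos(\gamma/2)+2\xi\le1-\gamma^2/20$. Hence $\delta_{k+1}\le(1-\gamma^2/20)\delta_k+3\xi b$, and
\begin{align*}
\delta_k\le(1-\gamma^2/20)^kb+\frac{3b}{5\sqrt K}.
\end{align*}
During round $k+1$, the state of the cell on either branch of the control is within $\delta_k+6\xi b$ of that line; this includes $b/n\le\xi b$ for a partial rotation. The distance is always at most $2b$, and it is at most $2b/\sqrt K$ when $k\ge K_0$. Both bounds on the sites follow from the description of $\psi$.

The cell dies in round $k+1$ with probability $\norm{\frac12(I-U_n)v_k}^2\le(\delta_k+3\xi b)^2$. These probabilities add up to at most $4b^2(K_0+1)$. It ends alive and away from site $0$ with probability at most $(b+\delta_K)^2\le9b^2$.
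\end{proof}
\end{lemma}

\begin{lemma}\label{lem:simulate}
There is a single-pass algorithm that, on every input, uses $\Os(K^2)$ samples, makes $\Os(1+p/K^{7/2})$ queries to each, and returns $\Os(1+p/K^2)$ coordinates. On an $(r,\gamma)$-isolated problem, these include the marked coordinate with probability at least $\gamma/50$.
\begin{proof}
Defer the measurements of the ideal procedure, keeping all control qubits. For fixed data its state is at all times a product over cells. Its only data-dependent operation at sample $t$ is $e^{-ih}$, where
\begin{align*}
h=\frac1n\sum_jw_t^j(F_j+F_j^\dagger).
\end{align*}
Here $F_j$ acts as $\sum_{k=1}^d\ket{2k-1}\!\bra{2k}$ if cell $j$ is alive with control $1$, and as zero otherwise. Let $P_j^e=F_j^\dagger F_j$ and $P_j^o=F_jF_j^\dagger$. Let $\Pi$ project on the states with $\sum_jP_j^e\le N_e$ and $\sum_jP_j^o\le N_o$, where
\begin{align*}
N_e=\lceil54pb^2+C\kappa\rceil,\qquad
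N_o=\begin{cases}N_e&\text{in early rounds},\\ \lceil24pb^2/K+C\kappa\rceil&\text{in late rounds}.\end{cases}
\end{align*}
The algorithm applies $e^{-i\Pi h\Pi}$ in place of $e^{-ih}$.

\emph{Cost.} The maps $V_e=N_e^{-1/2}\sum_j\ket j\otimes P_j^e\Pi$ and $V_o=N_o^{-1/2}\sum_j\ket j\otimes P_j^o\Pi$ are contractions, and
\begin{align*}
\Pi\Big(\sum_jw_t^jF_j\Big)\Pi=\sqrt{N_eN_o}\;V_o^\dagger\,\big(\operatorname{diag}(w_t)\otimes I\big)\Big(\sum_j\ket j\!\bra j\otimes F_j\Big)V_e .
\end{align*}
Contractions that do not depend on the data have unitary dilations that use no queries. The matrix $\operatorname{diag}(w_t)$ is block-encoded with two queries, by computing $w_t^j$, rotating an ancilla and uncomputing. Adding the adjoint, we block-encode $\Pi h\Pi$ with normalization $\nu=2\sqrt{N_eN_o}/n$ and $O(1)$ queries. In early and late rounds, respectively,
\begin{align*}
\nu=\Os\Big(\frac{1+p/K^2}{K^{3/2}}\Big),\qquad \nu=\Os\Big(\frac{\sqrt{(1+p/K^2)(1+p/K^3)}}K\Big).
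\end{align*}
Both are $\Os(1+p/K^{7/2})$. Hamiltonian simulation to error $e^{-C\kappa}$ therefore stays within the stated budget, and all its queries go to the current sample.

\emph{Error.} Let $\Pi'$ be defined as $\Pi$ with both thresholds lowered by one. Since $h$ changes each count by at most one, $(h-\Pi h\Pi)\Pi'=0$. Also $\norm h\le p$. For the ideal state $\Omega$ before the operation, Duhamel's formula gives
\begin{align*}
\norm{e^{-ih}\Omega-e^{-i\Pi h\Pi}\Omega}\le\int_0^1\norm{(h-\Pi h\Pi)e^{-ish}\Omega}\,ds
\le2p\max_{0\le s\le1}\norm{(I-\Pi')e^{-ish}\Omega}.
\end{align*}
Fix typical data. In the product state $e^{-ish}\Omega$, each count is a sum of independent Bernoulli variables. The marked cell contributes at most one, and Lemma~\ref{lem:unmarked} bounds the means of the others. By the Chernoff bound, the last norm is $e^{-\Omega(C\kappa)}$. The number of samples is at most $C(2p/\gamma)^{O(1)}$. So for large $C$, the sum of all truncation and simulation errors changes the output distribution by at most $\gamma/200$.

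Finally, discard the report if it contains more than $6p(4K_0+13)b^2+C\kappa$ cells. In the ideal procedure on typical data this has probability at most $\gamma/200$, again by Lemma~\ref{lem:unmarked} and the Chernoff bound. By Lemma~\ref{lem:marked}, the marked coordinate is returned with probability at least $\gamma/25-3\gamma/200\ge\gamma/50$.
\end{proof}
\end{lemma}
\noindent This completes the proof of Theorem~\ref{thm:upper}.

\section{Related Work}
Quantum Sparse SVM was introduced in \cite{SA}, on top of the LP solver of \cite{vAG}, whose dependence on the error was later improved in \cite{BGJST}.\footnote{The $\Omega(m)$ lower bound of \cite{SA} does not conflict with Theorem~\ref{thm:upper}. It applies to the exact optimal value on a worst-case training set. Its stated extension to constant error uses a promise majority problem that can be solved with $O(1)$ random queries.} Chen and de Wolf \cite{CdW} combined Frank--Wolfe iterations with quantum minimum finding for the Lasso, and Lemma~\ref{lem:fw} follows the same outline. With random access, that lemma and minimum finding over $\Os(1)$ stored samples give $\Os(\sqrt p)$ queries. Theorem~\ref{thm:lower} shows that revisiting samples is necessary for this rate.

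The closest earlier results concern oracles whose randomness is renewed at every query. Regev and Schiff \cite{RS} showed that search with such a faulty oracle takes linearly many queries. Buchholz, K\"ubler and Sch\"olkopf \cite{BKS} showed that best-arm identification has no quantum speedup when arms can be queried in superposition but access to the randomness of the rewards is limited. Our model lies between these and random access. The feature that escapes their bounds is that the Hamiltonian simulation in Lemma~\ref{lem:simulate} queries the same sample several times.

Zhao et al.\ \cite{Zhao} construct quantum oracles from a stream of classical samples by applying a weak rotation for each sample, and obtain advantages in memory. We use the same idea of weak rotations. Their method reads the data classically and spends a number of samples quadratic in the number of oracle calls, which cancels a Grover speedup. They restrict the workspace, whereas we restrict access to each sample.

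The path with alternating weights is the Su--Schrieffer--Heeger chain \cite{SSH}, and the vector $\phi$ in Lemma~\ref{lem:marked} is its edge state. Deciding a property through zero-energy states of a bipartite graph goes back to the NAND-tree algorithm \cite{FGG}, and holding a system in an eigenstate by repeated measurement was used for search in \cite{CDFGGL}. To our knowledge, the use of such states to share queries among many walks is new, as are the lower-bound argument of Lemmas~\ref{lem:window}--\ref{lem:search} and the exponent $4/7$. It remains open whether Theorem~\ref{thm:lower} extends from queries to arbitrary quantum communication with each client.

\end{document}
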